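# A HOMOGENEOUS MODEL FOR $P_*$ COMPLEMENTARITY PROBLEMS AND FOR $P_0$ MIXED HORIZONTAL LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous model of Petra and Potra either solves a monotone mixed horizontal linear complementarity problem (MLCP) or certifies its infeasibility. We construct a model that does not need monotonicity. It has one extra pair of variables $(\tau,\kappa)$ and applies to linear and nonlinear $P_*(\chi)$ problems over products of proper cones, under a maximality condition that follows from the usual rank condition for an MLCP. Residuals are measured in the scale of the original problem. The central path leads to $\tau>0$, and to a maximally complementary solution, exactly when the problem is solvable. It leads to $\kappa>0$ exactly when the problem is strongly infeasible, and the normalized value of $\kappa$ gives the distance to feasibility within the factor $(1+2\chi)/\sqrt{1+4\chi}$, which is attained. For any $P_0$ MLCP, a perturbed central path decides solvability unless the right-hand side is on the boundary of the set of solvable right-hand sides. This exception disappears if feasibility implies solvability. For $P_*(\chi)$ MLCPs we also give a sparsity-preserving interior-point method whose iteration bound is $O((1+\chi)\sqrt n)$ times a logarithmic factor.

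**Key words.** mixed horizontal LCP, homogenization, sufficient matrix, $P_0$ matrix, infeasibility certificate, interior-point method

**AMS subject classifications.** 90C33, 90C51

## 1. Introduction.

Given $A,B\in\mathbb R^{(n+m)\times n}$, $C\in\mathbb R^{(n+m)\times m}$, and $b\in\mathbb R^{n+m}$, the mixed horizontal linear complementarity problem (MLCP) asks for vectors $x,s,y$ with

$$xs=0,\quad Ax+Bs+Cy=b,\quad x,s\ge0, \tag{1.1}$$

where $xs$ is the componentwise product. The standard problem (SLCP) with matrix $M$ is the case $A=-M$, $B=I$, $m=0$.

We treat (1.1) as an instance of a more general complementarity problem (CP). Let $K=K_1\times\dots\times K_r\subseteq\mathbb R^n$, where each $K_i$ is a whole space or a proper cone (closed, convex, pointed, with nonempty interior). Let $K^*$ be the dual cone and $\mathcal K=K\times K^*$. Given a set $\mathcal L\subseteq\mathbb R^{2n}$, the problem is to find

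$$z=(x,s)\in\mathcal L\cap\mathcal K\quad\text{with}\quad x^Ts=0. \tag{1.2}$$

For MLCP (1.1), $K_i=\mathbb R_+$ and $\mathcal L=\{(x,s):Ax+Bs-b\in\operatorname{Ran}C\}$. For a nonlinear complementarity problem (NCP), $\mathcal L$ is the graph of a map $f$. The *distance to feasibility* is

$$\delta=\operatorname{dist}(\mathcal L,\mathcal K),$$

and the problem is *strongly infeasible* if $\delta>0$. For an MLCP this is the same as being infeasible.

Write $z_i=(x_i,s_i)$ for the $i$th block of $z$, and $\pi_i(z)=x_i^Ts_i$. For $\chi\ge0$ put

$$\omega=1+4\chi,\qquad \psi(a)=\max\{a,\omega a\},\qquad \gamma=\frac{1+\omega}{2\sqrt\omega}=\frac{1+2\chi}{\sqrt{1+4\chi}}.$$

The set $\mathcal L$ has the *$P_*(\chi)$ property* if

$$\sum_{i=1}^r\psi\big(\pi_i(z-z')\big)\ge0\quad\text{for all }z,z'\in\mathcal L. \tag{1.3}$$

This is the condition of Kojima, Megiddo, Noma, and Yoshise [7], in the block form of [10]. We write $\chi$ for its parameter because $\kappa$ is a variable of the model. The case $\chi=0$ is monotonicity, and an SLCP satisfies (1.3) for some $\chi$ exactly when $M$ is sufficient [17].

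We call MLCP (1.1) a $P_*(\chi)$ problem if $\sum_i\psi(u_iv_i)\ge0$ whenever $Au+Bv+Cw=0$. We call it a *$P_0$ problem* if

$$[\,AX-BS,\ C\,]\ \text{ is nonsingular for all positive diagonal matrices }X,S. \tag{1.4}$$

Condition (1.4) says that the interior-point Newton system is always nonsingular. For an SLCP it means that $M$ has nonnegative principal minors [7].

A homogeneous model adds a complementary pair $(\tau,\kappa)$ to a problem, so that $\tau>0$ yields a solution and $\kappa>0$ shows that none exists. Ye, Todd, and Mizuno [18] built such a model for linear programming, and Andersen and Ye [1] built one for monotone NCPs. Conic versions are due to Yoshise [20], Lin and Yoshise [9], and O'Donoghue [14]. Cummins, Santamaria, and O'Donoghue [4] recently equipped the embedding of quadratic cone programs with a regularized central path, along which they bound $\tau$ and $\kappa$ from below.

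Our starting point is the sparse model of Petra and Potra [16] for monotone MLCPs in which $C$ has full column rank. Their main result, Theorem 4.3, states that a maximal asymptotic solution of that model has $\tau>0$ if and only if the MLCP is solvable, and $\kappa>0$ if and only if it is infeasible. Their Theorems 6.1 and 6.2 show that the central path leads to such a solution.

All of these results assume monotonicity. Lesaja [8] analyzed a homogeneous algorithm for $P_*$ problems that have a strictly complementary solution. Yoshise [19] proposed a model for $P_0$ and $P_*$ NCPs, with convergence guarantees for $P_*$ problems that have a solution or a strictly feasible point. We know of no earlier homogeneous model that detects strong infeasibility throughout the class $P_*$. The monotone arguments do not extend: the model of [16] can give a false certificate for a $P$-matrix, and a strongly infeasible $P_*$ problem need not admit a separating hyperplane (Examples 3.2 and 4.4).

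We prove the following for a new model.

- Suppose that $\mathcal L$ is $P_*(\chi)$ and maximal in the sense of Assumption 2.1. Then the accumulation points of the central path have $\tau>0$ exactly when the problem is solvable, and they then give maximally complementary solutions (Theorem 5.2).
- Under the same assumption, *every* asymptotic solution, scaled so that $\|(x,s,\tau)\|=1$, satisfies $\delta\le\kappa\le\gamma\delta$ (Theorem 4.2). For monotone problems, $\kappa$ is thus exactly the distance to feasibility.
- The conclusions of [16, Theorems 4.3 and 6.2] hold for every $P_*(\chi)$ MLCP in which $C$ has full column rank (Corollary 5.3). For these problems the model can be solved approximately in $O((1+\chi)\sqrt n)$ Newton steps times a logarithmic factor, without knowing $\chi$ (Theorem 7.1).
- For every $P_0$ MLCP, a perturbed central path decides solvability unless $b$ is a boundary point of the set of solvable right-hand sides. If feasibility implies solvability for all right-hand sides, it decides every instance (Theorem 6.1).

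The comparison with [16] needs two qualifications. Our model is not claimed to inherit monotonicity or the $P_*$ property (see Example 3.3). Also, our asymptotic solutions are defined with residuals measured in the scale of the original problem.

Several ingredients are borrowed. The model homogenizes a two-sided Tikhonov regularization of the kind used in smoothing methods [6]. Zhao and Li [21] showed that a regularized trajectory of a $P_*$ NCP is bounded exactly when the problem is solvable. Facchinei and Kanzow [5] established boundedness of regularized solutions for $P_0$ problems with a nonempty bounded solution set. In the monotone case, reading a distance to feasibility from a rate of divergence goes back to Pazy [15] and is used in splitting methods [2]. We also use Minty's parametrization [12], the perturbation device of Charnes [3], and the two-stage path-following idea of Nesterov and Nemirovskii [13].

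Section 2 describes the problem class, and Section 3 defines the model. Section 4 proves the main theorem, and Section 5 studies the central path. Sections 6 and 7 treat $P_0$ problems and the algorithm. Norms are Euclidean, $e$ is the vector of ones, and $J(x,s)=(s,x)$. We often use that $z_i^TJz_i'\ge0$ for $z,z'\in\mathcal K$.

## 2. A common form for MLCP and NCP.

Sections 4 and 5 rest on the following hypothesis.

**Assumption 2.1.** *The set $\mathcal L$ has the $P_*(\chi)$ property, and $\{x+s:(x,s)\in\mathcal L\}=\mathbb R^n$.*

For $\chi=0$ this means that $\mathcal L$ is the graph of a maximal monotone operator [12].

**Lemma 2.2.** *Let $\mathcal L$ have the $P_*(\chi)$ property, let $z,z'\in\mathcal L$, and put $(u,v)=z-z'$.*

*(i) If $\pi_i(z-z')\le\alpha_i-\beta_i$ with $\alpha_i,\beta_i\ge0$ for all $i$, then $\sum_i\beta_i\le\omega\sum_i\alpha_i$.*

*(ii) $\|u-v\|\le\sqrt\omega\,\|u+v\|$.*

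*Proof.* The function $\psi$ is increasing and $\psi(\alpha_i-\beta_i)\le\omega\alpha_i-\beta_i$, so (1.3) gives (i). For (ii), apply (i) to $4u_i^Tv_i=\|u_i+v_i\|^2-\|u_i-v_i\|^2$. □

Under Assumption 2.1 there is therefore a Lipschitz map $T:\mathbb R^n\to\mathbb R^n$ such that

$$\mathcal L=\{(x,s):x-s=T(x+s)\}. \tag{2.1}$$

In particular, $\mathcal L$ is closed. The map $T$ is needed only in the proofs.

We shall use a consequence of invariance of domain: a continuous injective map $\mathbb R^n\to\mathbb R^n$ under which bounded sets have bounded preimages is onto, because its image is open and closed.

**Lemma 2.3.** *Assumption 2.1 holds in each of the following cases.*

*(i) $\mathcal L$ comes from a $P_*(\chi)$ MLCP in which $C$ has full column rank. In this case $[A-B,\ C]$ is nonsingular.*

*(ii) $\mathcal L$ is the graph of $f+N_D$, where $D=\mathbb R^n$ or $D=K$, $N_D$ is the normal cone map, and $f:D\to\mathbb R^n$ is continuous with a $P_*(\chi)$ graph.*

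*Proof.* (i) If $(A-B)u+Cw=0$, the $P_*(\chi)$ inequality with $v=-u$ gives $u=0$, and then $w=0$. Hence $(A-B)x+Cy=b-B\sigma$ is solvable for every $\sigma$, and $(x,\sigma-x)\in\mathcal L$.

(ii) The map $N_D$ is monotone in each block, so adding it preserves (1.3). Let $\Pi$ be the projection onto $D$. The points of $\mathcal L$ are

$$z(w)=\big(\Pi w,\ f(\Pi w)+w-\Pi w\big),\qquad w\in\mathbb R^n,$$

and the sum of the two components is $\sigma(w)=w+f(\Pi w)$. By Lemma 2.2(ii), $\Pi w$ is a Lipschitz function of $\sigma(w)$. Since $w=\sigma(w)-f(\Pi w)$, the continuous map $\sigma$ is injective and bounded sets have bounded preimages. It is therefore onto. □

For $D=\mathbb R^n$, case (ii) is the graph of $f$. The choice $D=K$ covers maps defined only on the cone. Indeed, $N_K(x)$ consists of the vectors of $-K^*$ orthogonal to $x$. Thus (1.2) has the same solutions $x$ as the NCP defined by $f$, and $\delta=\inf_{x\in K}\operatorname{dist}(f(x),K^*)$.

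## 3. The homogeneous model.

For $z=(x,s)$, $\tau>0$, and $\kappa\ge0$, put

$$\nu=\|(z,\tau)\|,\qquad \theta=\frac{\tau\kappa}{\nu^2}.$$

We associate with CP (1.2) the homogeneous complementarity problem (HCP)

$$x^Ts=0,\quad \tau\kappa=0,\quad z-\theta Jz\in\tau\mathcal L,\quad z\in\mathcal K,\quad \tau,\kappa\ge0. \tag{3.1}$$

It is invariant under positive scaling of $(z,\tau,\kappa)$ and does not involve $\chi$. For MLCP (1.1), the inclusion in $\tau\mathcal L$ reads

$$Ax+Bs+Cy-\tau b=\theta\,(As+Bx). \tag{3.2}$$

No projection is needed, and the data enter through their original sparse matrices. When $C$ has full column rank, $y$ is determined by the other variables, so we omit it from the notation.

As in [1, 16], solutions are understood as limits. We measure the error by the scale-invariant function

$$\mathcal E(z,\tau,\kappa)=\operatorname{dist}\Big(\frac{z-\theta Jz}{\tau},\mathcal L\Big)+\frac{x^Ts}{\tau^2}+\theta .$$

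**Definition 3.1.** *An asymptotic solution of* HCP (3.1) *is a nonzero limit of a sequence in $\mathcal K\times\mathbb R^2_{++}$ along which $\mathcal E\to0$.*

Since $\mathcal E$ is continuous, the sequence may be taken in the relative interior. Every asymptotic solution satisfies $x^Ts=\tau\kappa=0$.

For $\hat z\in\mathcal K$ and $\theta>0$, define

$$Z(\hat z,\theta)=\frac{(\hat z,\ 1,\ \theta\hat\nu^2)}{\hat\nu+\theta\hat\nu^2},\qquad \hat\nu=\sqrt{1+\|\hat z\|^2}. \tag{3.3}$$

This is the unique point $(z,\tau,\kappa)$ with $z/\tau=\hat z$, $\tau\kappa/\nu^2=\theta$, and $\nu+\kappa=1$.

Two examples explain why we depart from the earlier constructions.

**Example 3.2.** For $b=0$ and $m=0$, the equations of the model in [16] are $Ax+Bs=0$ and $\kappa=-\bar x^T\bar s/\tau$, where $(\bar x,\bar s)$ is the orthogonal projection of $(x,s)$ onto $\operatorname{Ker}[A\ B]$. Consider the SLCP with $b=0$ and the $P$-matrix

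$$M=\begin{bmatrix}1&-3\\0&1\end{bmatrix}.$$

The projection of $x=(0,1)$, $s=0$ is $\bar x=(3,2)/13$, $\bar s=(-3,2)/13$. Hence some nearby $z^0>0$ has $\kappa^0:=-\bar x^T\bar s>0$.

As $\tau\to0$, the points $(\sqrt\tau z^0,\tau,\kappa^0)$ show that $(0,0,\kappa^0)$ is an asymptotic solution in the sense of [16]. It is maximal, because all such solutions have $x=s=0$. Yet the SLCP is solvable.

**Example 3.3.** Changing only the equation for $\kappa$ cannot, in general, give a smooth $P_*$ model. Take $b=e$ and the $P$-matrix

$$M=\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix},$$

for which $x=0$ is the solution. Suppose that $(x,\tau)\mapsto(Mx+\tau e,\ h(x,\tau))$ is $P_*(\chi)$, where $h$ is homogeneous and continuously differentiable on $\mathbb R^3_+\times\mathbb R_{++}$, with $h(0,1)=0$.

By continuity, the Jacobian at $(0,1)$ is a $P_*(\chi)$ matrix, so its principal minors are nonnegative [7]. Its last row has the form $(a^T,0)$. The minors of order two give $a\le0$. Those of order three give $2a_i-a_{i+1}\ge0$, with cyclic indices, and so $e^Ta\ge0$. Thus $a=0$. The componentwise product of $(1,0,0,-2)$ with its image is then $(-1,0,0,0)$, a contradiction.

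## 4. Properties of the HCP.

The following estimate replaces the separation argument of the monotone theory.

**Lemma 4.1.** *Let $\mathcal L$ have the $P_*(\chi)$ property. Let $z=(x,s)\in\mathcal K$ and $0<\theta\le1$, and suppose that $z-\theta Jz$ and $w$ lie in the same translate of $\mathcal L$. Put $\pi_+(w)=\sum_i\max\{\pi_i(w),0\}$. Then*

$$\theta\|z\|\le\gamma\big(\operatorname{dist}(w,\mathcal K)+\theta\|w\|\big)+\sqrt{\gamma\omega\theta\,\big(2x^Ts+\pi_+(w)\big)}. \tag{4.1}$$

*If in addition $w\in\mathcal K$ and $\pi_+(w)=0$, then*

$$w^TJz\le\omega\big(\theta\|w\|\|z\|+2x^Ts\big). \tag{4.2}$$

*Proof.* Expanding the product gives

$$\pi_i(z-\theta Jz-w)=(1+\theta^2)\pi_i(z)-\theta\|z_i\|^2-w_i^TJz_i+\theta w_i^Tz_i+\pi_i(w). \tag{4.3}$$

By (1.3), the sum of these numbers with suitable weights $\lambda_i\in\{1,\omega\}$ is nonnegative. Let $W$ be the diagonal matrix that multiplies the block $z_i$ by $\lambda_i$. It commutes with $J$ and maps $\mathcal K$ onto itself. Since $\pi_i(z)\ge0$, we obtain

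$$\theta z^TWz+w^TJWz\le\theta w^TWz+R,\qquad R=\omega\big(2x^Ts+\pi_+(w)\big). \tag{4.4}$$

If $w\in\mathcal K$, then $w^TJz\le w^TJWz$, and (4.2) follows.

In general, comparing $w$ with its projection onto $\mathcal K$ gives $w^TJWz\ge-\operatorname{dist}(w,\mathcal K)\|Wz\|$. With $\beta=\operatorname{dist}(w,\mathcal K)+\theta\|w\|$, inequality (4.4) therefore yields

$$\theta z^TWz\le\beta\|Wz\|+R.$$

The matrix $(\omega I-W)(W-I)$ is positive semidefinite, which gives the Kantorovich inequality

$$(1+\omega)\,z^TWz\ge\|Wz\|^2+\omega\|z\|^2\ge2\sqrt\omega\,\|Wz\|\|z\|.$$

Hence $a:=\theta\|z\|-\gamma\beta$ satisfies $a\|Wz\|\le\gamma R$. If $a\le0$, then (4.1) holds. If $a>0$, then $\|Wz\|\ge\|z\|\ge a/\theta$, so $a^2\le\gamma\theta R$, which is (4.1). □

We can now prove the main result.

**Theorem 4.2.** *Under Assumption 2.1,* HCP (3.1) *has an asymptotic solution, and the following statements hold.*

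*(i)* CP (1.2) *is solvable if and only if some asymptotic solution $(z^*,\tau^*,\kappa^*)$ has $\tau^*>0$. In that case $z^*/\tau^*$ solves* CP (1.2).

*(ii) Every asymptotic solution has $\nu^*:=\|(z^*,\tau^*)\|>0$ and*

$$\delta\ \le\ \frac{\kappa^*}{\nu^*}\ \le\ \frac{1+2\chi}{\sqrt{1+4\chi}}\;\delta. \tag{4.5}$$

*In particular, $\kappa^*>0$ if and only if* CP (1.2) *is strongly infeasible.*

*(iii) If $\kappa^*>0$, then $g=\kappa^*z^*/(\nu^*)^2$ is nonzero, and the piecewise affine function*

$$\Lambda(w)=\sum_{i=1}^r\psi\big(-\|g_i\|^2-w_i^TJg_i\big)$$

*satisfies $\Lambda\ge0$ on $\mathcal L$ and $\Lambda\le-\|g\|^2$ on $\mathcal K$.*

*Proof.* Existence follows from Theorem 5.1 below, whose proof does not use the present theorem.

Let $(z^k,\tau^k,\kappa^k)\to(z^*,\tau^*,\kappa^*)$ be a sequence as in Definition 3.1, and put $\hat z^k=z^k/\tau^k$. Then $\theta^k\to0$ and $(\hat x^k)^T\hat s^k\to0$, and there are vectors $\zeta^k\to0$ with

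$$\hat z^k-\theta^kJ\hat z^k\in\mathcal L+\zeta^k. \tag{4.6}$$

(i) If $\tau^*>0$, then $\hat z^k\to z^*/\tau^*$. This point solves (1.2), because $\mathcal L$ and $\mathcal K$ are closed. Conversely, if $z^\circ$ solves (1.2), then $\mathcal E\to0$ along the sequence $(z^\circ,1,1/k)$.

(ii) Since $\hat z^k\in\mathcal K$, (4.6) gives $\delta\le\theta^k\|\hat z^k\|+\|\zeta^k\|$. For the upper bound, fix $w\in\mathcal L$ and apply (4.1) to $\hat z^k$ and $w+\zeta^k$. This gives

$$\limsup_k\theta^k\|\hat z^k\|\le\gamma\operatorname{dist}(w,\mathcal K).$$

Taking the infimum over $w$ bounds the left side by $\gamma\delta$. Now

$$\kappa^k/\nu^k=\theta^k\sqrt{1+\|\hat z^k\|^2}$$

differs from $\theta^k\|\hat z^k\|$ by at most $\theta^k$. This ratio is therefore bounded, so $\nu^*=0$ would force $\kappa^*=0$, which Definition 3.1 excludes. Passing to the limit proves (4.5).

(iii) Here $\tau^*=0$, so $\|g\|=\kappa^*/\nu^*>0$. Also $\theta^k\hat z^k=\kappa^kz^k/(\nu^k)^2\to g$. For $w\in\mathcal L$, identity (4.3) shows that

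$$\theta^k\,\pi_i\big(\hat z^k-\theta^kJ\hat z^k-w-\zeta^k\big)\to-\|g_i\|^2-w_i^TJg_i.$$

Since $\psi$ is continuous and positively homogeneous, (1.3) gives $\Lambda(w)\ge0$. For $w\in\mathcal K$ we have $w_i^TJg_i\ge0$, and so $\Lambda(w)\le-\|g\|^2$. □

Part (iii) turns the limit point into an explicit certificate, which is a separating hyperplane when $\chi=0$. The next examples show that the constant in (4.5) is attained and that hyperplanes do not suffice when $\chi>0$.

**Example 4.3.** Let $W=\operatorname{diag}(1,\omega)$, $\rho=(\sqrt\omega,1)$, and $a=(1,-\sqrt\omega)$. The SLCP with $M=W^{-1}aa^T$ and $b=-\rho$ is $P_*(\chi)$, since

$$\sum_i\psi\big(u_i(Mu)_i\big)\ge u^TWMu\ge0.$$

As $x$ ranges over $\mathbb R^2$, or over $\mathbb R^2_+$, the vector $s=Mx+b$ ranges over the line $(W\rho)^Ts=-\rho^TW\rho$. Hence $\delta=\rho^TW\rho/\|W\rho\|=\|\rho\|/\gamma$.

The point $\hat z=(\rho/\theta,0)$ satisfies $\hat z-\theta J\hat z\in\mathcal L$. As $\theta\to0$, the points $Z(\hat z,\theta)$ tend to an asymptotic solution with $\kappa^*/\nu^*=\|\rho\|=\gamma\delta$.

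**Example 4.4.** Let $\chi>0$ and $K=\mathbb R^2_+$, and let $\mathcal L$ be the graph of

$$f(x)=\big(\psi(x_1-x_2)-1,\ \psi(x_2-x_1)-1\big).$$

An increment $u$ of $x$ changes $f$ by $(u_1-u_2)(\lambda_1,-\lambda_2)$ for some $\lambda_1,\lambda_2\in[1,\omega]$. Weighting the two products by $\lambda_2$ and $\lambda_1$ gives $\lambda_1\lambda_2(u_1-u_2)^2\ge0$, so (1.3) holds.

One component of $f$ is always at most $-1$, so $\delta\ge1$. However, the midpoint of the points of $\mathcal L$ over $(a,0)$ and $(0,a)$ is $\big(\tfrac a2e,\ (2\chi a-1)e\big)$, which is positive for large $a$. No hyperplane separates $\mathcal L$ from $\mathcal K$.

## 5. The central path of the HCP.

Let $\varphi(x)=\sum_i\varphi_i(x_i)$. Here $\varphi_i$ is a logarithmically homogeneous self-concordant barrier if $K_i$ is proper, and $\varphi_i=0$ if $K_i$ is a whole space. Let $\vartheta$ be the sum of the barrier parameters. For the orthant we take $\varphi(x)=-\sum_i\log x_i$, with $\vartheta=n$.

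We use the following facts from [13, Chapter 2]. Every proper cone has such a barrier. If $x\in\operatorname{int}K$, $t>0$, and $s=-t\nabla\varphi(x)$, then $z=(x,s)\in\mathcal K$ and $x^Ts=\vartheta t$. Moreover,

$$w\in\mathcal K\ \text{ and }\ w^TJz\le t\quad\Longrightarrow\quad z-w\in\mathcal K. \tag{5.1}$$

Property (5.1) combines the Dikin ellipsoid inclusion with the inequality $(h^T\nabla^2\varphi(x)h)^{1/2}\le-\nabla\varphi(x)^Th$ for $h\in K$. Both are applied on the proper blocks, to the barrier and to its conjugate.

For $t\in(0,1]$, consider the system

$$\hat z-tJ\hat z\in\mathcal L,\qquad \hat s=-t\nabla\varphi(\hat x),\qquad \hat x\in\operatorname{int}K. \tag{5.2}$$

**Theorem 5.1.** *Under Assumption 2.1, system (5.2) has a unique solution $\hat z(t)$ for every $t\in(0,1]$. The central path $t\mapsto Z(\hat z(t),t)$ is continuous and bounded. Each of its accumulation points as $t\to0$ is an asymptotic solution of* HCP (3.1).

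*Proof.* For every $p\in\mathbb R^n$ there is exactly one pair with $s=-t\nabla\varphi(x)$ and $x-s=p$, obtained by minimizing $\frac12\|x-p\|^2+t\varphi(x)$. Put $\sigma_t(p)=x+s$.

Let $\Delta$ denote differences between two values of $p$. Convexity of $\varphi_i$ gives $\Delta x_i^T\Delta s_i\le0$, and hence $\|(\Delta\sigma_t)_i\|\le\|\Delta p_i\|$. Logarithmic homogeneity gives $\sigma_t(p)=\sqrt t\,\sigma_1(p/\sqrt t)$, so $\sigma_t(p)$ is continuous in $(t,p)$.

By (2.1), system (5.2) is equivalent to

$$G_t(p):=(1+t)p-T\big((1-t)\sigma_t(p)\big)=0.$$

For two values of $p$, consider the two points of $\mathcal L$ whose components sum to $(1-t)\sigma_t(p)$. The $i$th block product of their difference is

$$\begin{aligned}\tfrac14\Big((1-t)^2\|(\Delta\sigma_t)_i\|^2-\|(1+t)\Delta p_i-(\Delta G_t)_i\|^2\Big)&\le\|\Delta p_i\|\|(\Delta G_t)_i\|-t\|\Delta p_i\|^2\\&\le\frac1{2t}\|(\Delta G_t)_i\|^2-\frac t2\|\Delta p_i\|^2.\end{aligned}$$

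Lemma 2.2(i) gives $t\|\Delta p\|\le\sqrt\omega\,\|\Delta G_t\|$. Thus $G_t$ is injective and bounded sets have bounded preimages. It is therefore a bijection, with a unique zero $p(t)$.

The same inequality gives $\|p(t')-p(t)\|\le\sqrt\omega\,\|G_{t'}(p(t))\|/t'$, which proves continuity. Along the path we have $\nu+\kappa=1$ and $\mathcal E=(\vartheta+1)t$, and the remaining claims follow. □

A solution $z$ of CP (1.2) is *maximally complementary* if, for each solution $z^\circ$, there is an $\varepsilon>0$ with $z-\varepsilon z^\circ\in\mathcal K$. On the orthant this says that the support of $z$ contains the support of every solution.

**Theorem 5.2.** *Let Assumption 2.1 hold, and let $z^\circ$ be any solution of* CP (1.2). *Then every accumulation point $(z^*,\tau^*,\kappa^*)$ of the central path as $t\to0$ satisfies*

$$\tau^*\ge(1+R^2)^{-1/2},\qquad R=\gamma\|z^\circ\|+\sqrt{2\gamma\omega\vartheta},$$

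*and $z^*/\tau^*$ is a maximally complementary solution.*

*Proof.* Apply Lemma 4.1 with $z=\hat z(t)$, $\theta=t$, and $w=z^\circ$. Inequality (4.1) gives $\|\hat z(t)\|\le R$, and (3.3) then gives the bound on $\tau^*$. By Theorem 4.2(i), $z^*/\tau^*$ is a solution.

Inequality (4.2) gives $(z^\circ)^TJ\hat z(t)\le tR'$, where $R'=\omega(\|z^\circ\|R+2\vartheta)$. By (5.1), $\hat z(t)-z^\circ/(1+R')\in\mathcal K$ for all $t$. This inclusion passes to the limit, and $z^\circ$ was arbitrary. □

Table 5.1 collects the conclusions of Theorems 4.2 and 5.2.

| | $\kappa^*=0$ | $\kappa^*>0$ |
|---|---|---|
| $\tau^*=0$ | no solution, but $\delta=0$ | strongly infeasible, with $\delta$ estimated by (4.5) |
| $\tau^*>0$ | $z^*/\tau^*$ is a maximally complementary solution | impossible |

*Table 5.1. Meaning of an accumulation point of the central path under Assumption 2.1.*

For an MLCP the case $\tau^*=\kappa^*=0$ cannot occur. Following [16], we call an asymptotic solution *maximal* if it has the largest possible number of positive components.

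**Corollary 5.3.** *Let* MLCP (1.1) *be $P_*(\chi)$, with $C$ of full column rank. Then the central path converges to an asymptotic solution whose support contains that of every other one. Every maximal asymptotic solution has $\tau^*>0$ if and only if the* MLCP *is solvable, and $\kappa^*>0$ if and only if it is infeasible. Exactly one of these cases occurs, and in the second the asymptotic solution is unique up to scaling.*

*Proof.* The path is a bounded semialgebraic curve, so it converges. Let $\mathcal L_0$ be the subspace parallel to $\mathcal L$. Consider any asymptotic solution with $\tau^*=0$, use the notation of (4.6), and put $g=\lim\theta^k\hat z^k=\kappa^*z^*/(\nu^*)^2$.

Set the smaller entry of each pair $(\hat x^k_i,\hat s^k_i)$ to zero. This changes $\hat z^k$ by at most $((\hat x^k)^T\hat s^k)^{1/2}$, which tends to zero. Along a subsequence, the resulting points lie in one face $\mathcal F$ of $\mathbb R^{2n}_+$ on which $xs=0$. By (4.6), the polyhedra $\mathcal F-Jg$ and $\mathcal L$ are at distance zero, so they meet. Also, $\operatorname{dist}(\hat z^k,\mathcal L)$ is bounded and $\tau^k\to0$. Thus

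$$h-Jg\in\mathcal L\ \text{ for some }h\in\mathcal F,\qquad z^*,g\in\mathcal F\cap\mathcal L_0. \tag{5.3}$$

If the MLCP is feasible, then $g=0$ by (4.5), and $h+z^*$ is a solution. So the support of the $z$-part of any asymptotic solution, with $\tau^*=0$ or not, lies in the support of a solution. In particular a solution exists, and Theorem 5.2 gives the claims.

If the MLCP is infeasible, every asymptotic solution has $\kappa^*>0$ and equals $\nu^*(g/\|g\|,0,\|g\|)$. Let $(g,h)$ and $(g',h')$ come from two of them, and let $\lambda>0$. The points $h+\lambda g$ and $h'+\lambda g'$ are nonnegative and complementary, so their difference $d$ has $\pi_i(d)\le0$. By (5.3), $d-J(g-g')$ is a difference of two points of $\mathcal L$, and

$$\pi_i\big(d-J(g-g')\big)=\pi_i(d)-d_i^T(g_i-g_i')+\pi_i(g-g')\le-\lambda\|g_i-g_i'\|^2+O(1).$$

Letting $\lambda\to\infty$ in (1.3) gives $g=g'$. □

## 6. A perturbed central path for $P_0$ problems.

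We now assume only that MLCP (1.1) satisfies (1.4). Such a problem may be feasible and still have no solution. Let $\mathcal B$ be the set of right-hand sides for which (1.1) is solvable. It is a finite union of polyhedral cones, so it is closed and its boundary lies in finitely many hyperplanes.

Fix any distinct rational numbers $\alpha_1,\dots,\alpha_{2n}\in(0,\frac12)$, independently of the data. Put $\zeta(t)=(t^{\alpha_1},\dots,t^{\alpha_{2n}})$ and $b(t)=b+[A\ B]\zeta(t)$. We replace (5.2) by

$$A(\hat x-t\hat s)+B(\hat s-t\hat x)+C\hat y=b(t),\qquad \hat x\hat s=te,\qquad \hat x,\hat s>0. \tag{6.1}$$

**Theorem 6.1.** *Let* MLCP (1.1) *be a $P_0$ problem. Then (6.1) has a unique solution for each $t\in(0,1]$. As $t\to0$, the points $Z(\hat z(t),t)$ converge to an asymptotic solution $(z^*,\tau^*,\kappa^*)$ of* HCP (3.1) *with the following properties.*

*(i) If $\tau^*>0$, then $z^*/\tau^*$ solves the* MLCP. *If $\tau^*=0$, then $b(t)\notin\mathcal B$ for all small $t>0$.*

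*(ii) If the* MLCP *has no solution, then $\kappa^*>0$.*

*(iii) If $b$ is not on the boundary of $\mathcal B$, then $\tau^*>0$ if and only if the* MLCP *is solvable, and $\kappa^*>0$ if and only if it is not.*

*(iv) Suppose that every feasible right-hand side belongs to $\mathcal B$. Then, for every $b$, $\tau^*>0$ if and only if the* MLCP *is solvable, and $\kappa^*>0$ if and only if it is infeasible.*

*Proof.* By (1.4), $[A-B,\ C]$ is nonsingular. Hence

$$\mathcal L=\{(x,s):x-s=H(x+s)+c\}$$

for a matrix $H$ and a vector $c$ that depends linearly on $b$. The vector corresponding to $b(t)$ is

$$c(t)=c+[\,I-H,\ -I-H\,]\,\zeta(t),$$

and the matrix in brackets has full row rank.

Let $D$ be diagonal with entries in $(-1,1)$. If $p=HDp$, then $A(I+D)p-B(I-D)p\in\operatorname{Ran}C$, and (1.4) gives $p=0$. Thus $I-HD$ is nonsingular.

With $p=\hat x-\hat s$ and $\sigma_t(p)=\sqrt{p^2+4te}$, taken componentwise, (6.1) becomes

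$$G_t(p):=(1+t)p-(1-t)H\sigma_t(p)=c(t).$$

We have $G_t(p)-G_t(p')=\big((1+t)I-(1-t)HD\big)(p-p')$ for a diagonal $D$ with entries in $[-1,1]$. For fixed $t$, these matrices form a compact set of nonsingular matrices. As in Theorem 5.1, $G_t$ is a bijection, so there is a unique solution $p(t)$.

The curve $Z(\hat z(t),t)$ is bounded and semialgebraic, hence convergent. Along it $\mathcal E\le\|\zeta(t)\|+(n+1)t$, so the limit is an asymptotic solution. If $\tau^*>0$, passing to the limit in (6.1) shows that $z^*/\tau^*$ solves the MLCP.

The MLCP is solvable exactly when $c$ belongs to

$$Q=\{p-H|p|:p\in\mathbb R^n\}=\bigcup_\Sigma Q_\Sigma,\qquad Q_\Sigma=\{(I-H\Sigma)p:\Sigma p\ge0\},$$

where $\Sigma$ runs over the diagonal matrices with entries $\pm1$. Since $0\le\sigma_t(p)-|p|\le2\sqrt t\,e$, there is a constant $\rho$ such that

$$G_t(p)=p-H|p|+E_t(p),\qquad \|E_t(p)\|\le\rho\,(t\|p\|+\sqrt t). \tag{6.2}$$

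Describe each $Q_\Sigma$ by finitely many inequalities $a^Tc'\ge0$ with $\|a\|=1$. Each function $a^Tc(t)$ is a nontrivial linear combination of $1,t^{\alpha_1},\dots,t^{\alpha_{2n}}$. Put $\alpha=\max_j\alpha_j<\frac12$. There is then a $\beta>0$ such that, for small $t$, each of these functions has constant sign and modulus at least $\beta t^\alpha$. So one of the following two cases holds.

*Case 1: some fixed $Q_\Sigma$ contains the closed ball $U_t$ of radius $\beta t^\alpha$ about $c(t)$ for all small $t$.*

Then $I-H\Sigma$ is nonsingular. Call its inverse $P$. For $c'\in U_t$, the vector $p=Pc'$ satisfies $p-H|p|=c'$ and is bounded independently of $t$. By (6.2) and $\sqrt t=o(t^\alpha)$, the continuous map

$$c'\mapsto c(t)-E_t(Pc')$$

sends $U_t$ into itself for small $t$. Brouwer's theorem gives a fixed point $c'$, and it satisfies $G_t(Pc')=c(t)$. By uniqueness, $p(t)=Pc'$. Hence $\hat z(t)$ stays bounded as $t\to0$, and $\tau^*>0$.

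*Case 2: $\operatorname{dist}(c(t),Q)\ge\beta t^\alpha$ for all small $t$.*

Then $b(t)\notin\mathcal B$ for all small $t$. Since $\tau^*=0$ excludes Case 1, this proves (i).

For (ii), note that $c(t)-E_t(p(t))\in Q$, so (6.2) gives

$$\rho\,(t\|p(t)\|+\sqrt t)\ge\operatorname{dist}(c(t),Q).$$

If $c\notin Q$, it follows that $\liminf_{t\to0}t\|p(t)\|>0$. By (3.3), $\kappa=t\hat\nu/(1+t\hat\nu)$ with $\hat\nu\ge\|p(t)\|$. Hence $\kappa^*>0$.

If $b$ is an interior point of $\mathcal B$, then $b(t)\in\mathcal B$ for small $t$, and (i) gives $\tau^*>0$. Together with (ii) and $\tau^*\kappa^*=0$, this proves (iii).

Finally, if $b$ is feasible, then so is $b(t)$, because $\zeta(t)\ge0$. Under the hypothesis of (iv) we get $b(t)\in\mathcal B$, and again $\tau^*>0$. If $b$ is infeasible, (ii) applies. This proves (iv). □

Part (iv) gives the alternative of [16, Theorem 4.3], for the limit of the path, whenever the interior-point Newton systems are nonsingular and every instance is either solvable or infeasible. This class is strictly larger than $P_*$. For example, it contains the SLCP with

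$$M=\begin{bmatrix}0&0\\1&1\end{bmatrix},$$

which is feasible, and solvable, exactly when $b_1\ge0$. The increment $u=(-2,1)$ violates (1.3) for every $\chi$.

The exception in (iii) does occur. For

$$M=\begin{bmatrix}0&1\\0&0\end{bmatrix}$$

we have $\mathcal B=\mathbb R^2_+\cup\{b:b_2=0\}$. The path correctly rejects $b=(-1,1)$, which is feasible but unsolvable. At the solvable boundary point $b=(-1,0)$, however, Case 2 holds. The estimate used for (ii) then gives $\|p(t)\|\to\infty$, so $\tau^*=0$.

Some such limitation is to be expected, because deciding solvability of a $P_0$ SLCP is NP-complete [7, Section 3.4]. Unless NP = coNP, unsolvability has no polynomially checkable certificate valid for all these problems.

## 7. An interior-point method for the HCP of an MLCP.

Petra and Potra [16, Section 9] leave open the design of a homogeneous path-following method for MLCPs with a proven bound of order $\sqrt n$. We give such a bound for approximate solutions of our model. Its factor $(1+\chi)\sqrt n$ is the classical one for feasible methods [7]. A better dependence on large $\chi$ has recently been obtained for sufficient LCPs [11], and we do not pursue it here.

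Fix $t\in(0,1)$. With $\tau=1$ and $\theta=t$, equation (3.2) is linear, with matrices $A_t=A-tB$ and $B_t=B-tA$. Let

$$\mathcal N(\beta,\mu)=\{(x,s)>0:\|xs-\mu e\|\le\beta\mu\}.$$

A *step* with radius $\beta$ and sign $\pm$ uses $\eta=\pm\beta/\sqrt n$ and solves

$$su+xv=(1+\eta)\mu e-xs,\qquad A_tu+B_tv+Cw=0. \tag{7.1}$$

It takes the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $(x,s)+\alpha(u,v)\in\mathcal N(\beta,(1+\alpha\eta)\mu)$. It then adds $\alpha(u,v,w)$ to $(x,s,y)$ and multiplies $\mu$ by $1+\alpha\eta$.

Eliminating the first equation of (7.1) leaves the matrix $[A_tX-B_tS,\ C]$, where $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. Its nonzero pattern is contained in that of $[\,|A|+|B|,\ C\,]$.

**Algorithm 1.**

1. Set $x=s=e$, $y=0$, $\mu=1$, and $b^0=(1-t)(A+B)e$. Solve $(1+t)(A-B)d+Cd'=b-b^0$.
2. While $\|d\|(\|x-s\|+\|d\|)>\mu/4$, take a step with radius $\frac14$ and sign $+$.
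3. Replace $(x,s,y)$ by $(x+d,\ s-d,\ y+d')$.
4. While $\mu>t$, take a step with radius $\frac12$ and sign $-$.
5. Return $Z(\hat z,t)$, where $\hat z=(x,s)$.

**Theorem 7.1.** *Let* MLCP (1.1) *be $P_*(\chi)$, with $C$ of full column rank, and put $\Omega=\|[A-B,\ C]^{-1}\|\,(\|b\|+\|(A+B)e\|)$. In exact arithmetic, Algorithm 1 stops after*

$$O\Big((1+\chi)\sqrt n\,\log\frac{(2+\chi)\,n\,(1+\Omega)}{t}\Big)$$

*steps at a point with $\mathcal E\le(\frac32n+1)t$. For fixed data, the output satisfies $\delta\le t\|\hat z\|\le\gamma\delta+O(\sqrt t)$. If $z^\circ$ is a solution, then $\|\hat z\|\le\gamma\|z^\circ\|+\sqrt{3\gamma\omega n}$.*

*Proof.* Suppose that $A_tu+B_tv+Cw=0$. The $P_*(\chi)$ inequality applies to $(u-tv,\ v-tu)$, whose componentwise product is at most $(1+t^2)uv$. Hence

$$\sum_i\psi(u_iv_i)\ge0. \tag{7.2}$$

If also $su+xv=0$, then (7.2) forces $u=v=0$ and then $w=0$. So (7.1) is nonsingular.

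Let $(x,s)\in\mathcal N(\beta,\mu)$ with $\beta\le\frac12$, and let $q$ be the first right-hand side in (7.1). Then $\|q\|\le2\beta\mu$ and

$$u_iv_i\le\frac{q_i^2}{4x_is_i}\le\frac{q_i^2}{2\mu}.$$

The positive products thus sum to at most $\beta\mu$, and (7.2) gives $\|uv\|\le(1+\omega)\beta\mu$. For $0\le\alpha\le1/(2+2\omega)$ we obtain

$$\begin{aligned}\|(x+\alpha u)(s+\alpha v)-(1+\alpha\eta)\mu e\|&=\|(1-\alpha)(xs-\mu e)+\alpha^2uv\|\\&\le(1-\alpha/2)\beta\mu\le\beta(1+\alpha\eta)\mu.\end{aligned}$$

The products stay positive on this interval, so the variables do too. The accepted step length is therefore at least $1/(4+4\omega)$. Each step changes $\log\mu$ by at least a constant multiple of $1/(\omega\sqrt n)$.

During Step 2 the iterates satisfy $A_tx+B_ts+Cy=b^0$, $\mu\ge1$, and $x^Ts\le\frac54n\mu$. Apply (4.1) to the MLCP with right-hand side $b^0$, using its feasible point $(1-t)(e,e)$. Since $\gamma\le\omega$,

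$$\|x-s\|\le\|(x,s)\|\le\gamma\sqrt{2n}+\sqrt{\gamma\omega(2x^Ts+n)/t}\le4\omega\sqrt{n\mu/t}.$$

Step 2 therefore ends no later than when $\sqrt\mu\ge17\omega\|d\|\sqrt{n/t}$. Also, $\|d\|\le\Omega$.

For $0\le\lambda\le1$, the product $(x+\lambda d)(s-\lambda d)$ differs from $xs$ by at most $\mu/4$ in norm. Step 3 thus keeps the variables positive and ends in $\mathcal N(\frac12,\mu)$. It also establishes $A_tx+B_ts+Cy=b$, which Step 4 preserves. Counting the steps needed to raise $\mu$ and then lower it to $t$ gives the stated bound.

At termination, $\hat z-tJ\hat z\in\mathcal L$ and $\hat x^T\hat s\le\frac32nt$. This gives the bound on $\mathcal E$ and the inequality $\delta\le t\|\hat z\|$. The two upper estimates follow from (4.1), applied to a point of $\mathcal L$ nearest to $\mathcal K$ and to $z^\circ$, respectively. □

## 8. Concluding remarks.

The alternative of Petra and Potra does not depend on monotonicity once the model is changed. Under Assumption 2.1, HCP (3.1) distinguishes solvable from strongly infeasible problems, including nonlinear and conic ones, and it estimates the distance to feasibility. For $P_0$ MLCPs, its perturbed path can fail only at boundary right-hand sides, and it never fails if feasibility implies solvability.

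Our iteration bound covers only linear $P_*(\chi)$ problems over the orthant, and we have not tested Algorithm 1 numerically. Bounds for nonlinear or conic problems, and a computational comparison with the model of [16], remain to be worked out.
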